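# Convergence of Block Adaptive Hard Thresholding Beyond the Square-Root Bottleneck for Randomly Fluctuating Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known convergence theorem for the Block Iterative Method with Adaptive Thresholding for Sparse Recovery (BIMATSR) requires a block coherence below $1/K$, where $K$ is the number of targets, and a sensing matrix of full column rank. We remove both requirements for independent, isotropic complex blocks whose amplitudes have a smooth density. With geometrically decreasing thresholds that span the amplitude range and stay above the noise, BIMATSR selects exactly the true blocks and converges to the oracle least-squares estimate with high probability. For $M$ measurements, blocks of length $d$, a random support, and any tight frame with inverse-logarithmic block coherence, $Kd$ may be as large as $M$ divided by one logarithm. This order holds for unit relaxation parameter and, for example, Student coefficients with arbitrary scales. Gaussian coefficients cost at most two more logarithms. The algorithm is neither smoothed nor randomized. We also show that random phases alone do not suffice.

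## I. INTRODUCTION

A distributed multiple-input multiple-output (MIMO) radar observes each target through $d$ transmitter–receiver pairs. When the position–velocity space is divided into $L$ cells, a scene with $K$ targets becomes a vector of $L$ blocks of length $d$, of which only $K$ are nonzero. Compressive sensing allows the fusion center to estimate this vector from $M<Ld$ samples.

Abtahi, Azghani, and Marvasti [1] introduced BIMATSR for this task. The method compares block correlations with a decreasing threshold and keeps every block that has once passed it, so it does not need to know $K$. Their Theorem 1 gives conditions under which it finds the true support and converges. These conditions are restrictive in two ways.

First, they force the block coherence $B_1$ below $1/K$ times the ratio of the weakest to the strongest target amplitude. For $Ld\ge2M$, the Welch bound gives $B_1^2\ge d/(2M)$, so that $K<\sqrt{2M/d}$. This is the square-root bottleneck. Second, they include $\|I-\lambda\Theta^H\Theta\|<1$, where $\Theta$ is the sensing matrix and $\lambda$ is the relaxation parameter. This fails whenever $M<Ld$, because $\Theta$ then has a null vector.

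In this paper, we use the fact that radar returns fluctuate. We assume that the nonzero blocks are independent and isotropic, with an amplitude density whose smoothness is measured by a parameter $\Lambda$. For bounded $\Lambda$, $\lambda=1$, a random support, and $N$ geometric thresholds that span the amplitudes and stay above the noise, we obtain exact support recovery and convergence under

$$
B_1\lesssim\frac1{\ln(4LNd/\varepsilon)},\qquad K\lesssim\frac{L}{\|\Theta\|^2\ln(4LNd/\varepsilon)},
$$

where $\varepsilon$ controls the failure probability. For a tight frame, $L/\|\Theta\|^2=M/d$. The dynamic range enters only through $\ln N$, that is, doubly logarithmically. Sparsity of this order is known for convex relaxation. To our knowledge, it has not been established for an iterative hard thresholding method on a fixed incoherent matrix.

The difficulty is that the selected set depends discontinuously on the signal, so the residual does not have independent blocks. We deal with this by describing each block through the level and direction at which it crosses the threshold. In these coordinates the joint density is explicit, and the directions are weakly dependent.

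Section II specifies the signal model, and Section III reviews earlier guarantees. Section IV contains the convergence theorem. Section V examines which assumptions are needed, and Section VI concludes. The proofs are in the appendices.

## II. RECEIVED SIGNAL MODEL

The fusion center receives

$$
y=\Theta s+n,\qquad \Theta=[\Theta[1],\dots,\Theta[L]]\in\mathbb C^{M\times Ld}.
$$

As in [1], $\Theta[j]^H\Theta[j]=I$ and $B_1=\max_{i\ne j}\|\Theta[i]^H\Theta[j]\|$. The block support of $s$ is $S$, with $|S|=K$, and $\Theta_S$ consists of the corresponding blocks. The noise is $n=n_g+n_0$, where $n_g\sim\mathcal{CN}(0,\sigma^2I)$ is independent of $s$ and $n_0$ is any fixed vector. Either part may vanish.

Unmarked norms are Euclidean or spectral. We identify $\mathbb C^d$ with $\mathbb R^D$, where $D=2d$, and write $\langle x,x'\rangle=\operatorname{Re}x^Hx'$. The letter $C$ denotes absolute constants that may change between lines.

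**Fluctuation model.** The blocks $s[i]$, $i\in S$, are independent, with densities $p_i$. There are $\Lambda\ge1$, numbers $0<t_i\le T_i$, and $C^2$ functions $\varphi_i$ such that, on the annulus $t_i/2\le\|x\|\le2T_i$,

$$
p_i(x)=\exp\varphi_i(\ln\|x\|),\qquad |\varphi_i'|\le\Lambda d,\quad|\varphi_i''|\le\Lambda d. \tag{1}
$$

We denote by $p_{\rm out}$ an upper bound on the probability that $\|s[i]\|\notin[t_i,T_i]$ for some $i\in S$.

Condition (1) is invariant under rescaling of each block, so the targets may have arbitrary scales $\sigma_i$. Differentiation gives two examples.

1. The Student densities $p_i(x)\propto(1+\|x\|^2/\sigma_i^2)^{-d-\kappa}$, $\kappa>0$, satisfy (1) on every annulus with $\Lambda=2(1+\kappa/d)$.
2. For $s[i]\sim\mathcal{CN}(0,\sigma_i^2I/d)$ and $0<\varepsilon<1$, take $t_i=\frac12\sigma_i(\varepsilon/K)^{1/(2d)}$ and $T_i=\sigma_i(1+\sqrt{\ln(K/\varepsilon)/d})$. Then (1) holds with $\Lambda=32(1+\ln(K/\varepsilon)/d)$. Gaussian concentration and the bound $\mathbb P(\|s[i]\|<t)\le(et^2/\sigma_i^2)^d$ allow $p_{\rm out}=2\varepsilon$.

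## III. BLOCK SPARSE RECOVERY METHODS

Block orthogonal matching pursuit (BOMP) recovers every block $K$-sparse signal if $(2K-1)B_1<1$ [2]. It also does so under the sharp condition $\delta_{K+1}<1/\sqrt{K+1}$ on the block restricted isometry constant [3]. Coherence conditions of order $1/K$ are known for scalar iterative thresholding [4], including versions with geometrically decreasing thresholds [5]. Ndaoud [6] analyzed such thresholds under a constant restricted isometry bound of order $3K$. Coherence certifies that bound only within the square-root bottleneck.

For random signals, convex relaxation reaches nearly linear sparsity on fixed incoherent matrices. This was shown by Tropp [7] and by Candès and Plan [8], and extended to multichannel and block signals in [9] and [10]. The closest block result is that of Bajwa, Duarte, and Calderbank [10]. It allows more general coefficient laws than (1), but it has an additional restriction on $K$, through the quadratic-mean block coherence, that is absent here.

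Less is known for methods that make hard decisions. The average-case guarantee for one-step thresholding deteriorates with the dynamic range [11]. Those for matching pursuit use many channels [12] or decaying coefficients [13]. Schnass [13] identifies the $2^K$ possible intermediate supports as the obstacle and lists iterative hard thresholding schemes as future work. A nearly linear guarantee for matching pursuit is stated in [14] under further coherence assumptions. Its argument applies an estimate for a fixed vector to adaptively chosen residuals, which is the kind of dependence that we have to resolve.

## IV. THE BIMATSR ALGORITHM WITH GEOMETRIC THRESHOLDS

BIMATSR starts from $s^0=0$ and $S_0=\emptyset$. For $k\ge1$, it computes

$$
\begin{aligned}
z^k&=s^{k-1}+\lambda\Theta^H(y-\Theta s^{k-1}),\\
S_k&=S_{k-1}\cup\{j:\|z^k[j]\|\ge \mathrm{Th}_k\},\\
s^k[j]&=z^k[j]\ \text{ for }j\in S_k,\qquad s^k[j]=0\ \text{ otherwise}.
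\end{aligned}
$$

Any decreasing threshold generator is permitted in [1]. In place of the one recommended there, we use

$$
\mathrm{Th}_k=\lambda a_k,\qquad a_k=a_1q^{\min(k,N)-1},\qquad q=1-\lambda/2. \tag{2}
$$

We allow every $\lambda\in(0,1]$ and put $\ell=1+\log_2(1/\lambda)$. This includes the choice $\lambda\le2/\|\Theta\|^2$ of [1] whenever $Ld\ge2M$.

### A. Convergence Proof

Let $G=\Theta_S^H\Theta_S$ and $E=I-G$. For $j\in S$, let $H_j$ be the $j$th block row of $E$. For $j\notin S$, let $H_j=\Theta[j]^H\Theta_S$. Given $\varepsilon\in(0,1)$, define

$$
u=\ln\frac{4LN}{\varepsilon},\qquad\delta=\|E\|,\qquad\gamma=\max_j\frac{\|H_j\|_F+\sqrt u\,\|H_j\|}{\sqrt d}.
$$

Vectors supported on $S$ are identified with their restrictions to $S$. For $\delta<1$, the oracle estimate is

$$
s^\circ=\Theta_S^\dagger y=s+G^{-1/2}\nu,\qquad\nu=G^{-1/2}\Theta_S^Hn.
$$

The *restricted run* is BIMATSR applied with $\Theta_S$ in place of $\Theta$. In this run, let $P_k$ project onto the blocks in $S_k$, and let $e^k=s^\circ-s^{k-1}$. We have

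$$
e^1=s^\circ,\qquad e^{k+1}=(I-\lambda P_kG)e^k,\qquad g^k:=G^{-1/2}\nu-Ee^k. \tag{3}
$$

A block $i$ that is not yet selected is selected at iteration $k$ exactly when

$$
\|s[i]+g^k[i]\|\ge a_k. \tag{4}
$$

For $r\in(a_N,a_1)^K$, the *frozen run* is the recursion (3) with $P_k$ replaced by the projection onto $\{i:r_i\ge a_k\}$. For fixed $r$, it is linear in $(s,\nu)$.

For either run and a *stage* $m\in\{1,\dots,N\}$, let $g_i:[0,\infty)\to\mathbb C^d$ be the piecewise linear function through

$$
(0,0),\ (a_m,g^m[i]),\ \dots,\ (a_1,g^1[i]),
$$

constant beyond $a_1$. At stage $m=0$, put $g_i\equiv0$. By (3), the slopes of $g_i$ on $(0,a_1)$ at stage $m\ge1$ are

$$
g^m[i]/a_m\quad\text{and}\quad-2(Ef^k)[i]\quad(k<m),\qquad f^k:=P_kGe^k/a_k. \tag{5}
$$

The proof has three parts. We bound the frozen run (Lemma 1), compute the law of the threshold crossings (Lemma 2), and prove concentration for laws of that type (Lemma 3).

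**LEMMA 1** Suppose that $\delta\le1/4$ and $r\in(a_N,a_1)^K$. Let $R=\operatorname{diag}(r_iI_d)$ and $V=\|R^{-1}s\|+2\|\nu\|/a_N$. For every $k\ge1$ and every stage, the frozen run satisfies

$$
\|e^k\|\le4Va_kq^{(k-N)_+},\qquad\Big(\sum_{i\in S}\operatorname{Lip}(g_i)^2\Big)^{1/2}\le C\Big(\delta\ell V+\frac{\|\nu\|}{a_N}\Big). \tag{6}
$$

**PROOF** See Appendix A.

Fix $\nu$, a stage $m$, and $0<\beta\le1/100$. Let $\mathcal G_m$ be the event that all the functions $g_i$ of the restricted run are $\beta$-Lipschitz. On this event, $t\mapsto\|s[i]+g_i(t)\|-t$ is strictly decreasing and has a unique zero $r_i$, which is positive when $s[i]\ne0$. Hence

$$
s[i]+g_i(r_i)=r_i\omega_i,\qquad i\in S, \tag{7}
$$

with unit vectors $\omega_i$. We call $(r,\omega)$ the *crossing coordinates*. Let $\mathcal R=\prod_{i\in S}(0.9t_i,1.1T_i)$.

**LEMMA 2** Suppose that $2a_N\le t_i\le T_i\le a_1/2$ for all $i\in S$ and that $\delta\ell$ is below a sufficiently small absolute constant.

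(a) For $r\in\mathcal R$ and $\omega\in\mathbb C^{Kd}$, the equations (7) for the frozen run have a unique solution $s$. It is linear in $(\omega,\nu)$, and $V\le C(\|\omega\|+\|\nu\|/a_N)$.

(b) For this solution, put $\alpha_i=g_i(r_i)/r_i$, and let $\alpha_i'$ be the right derivative of $g_i$ at $r_i$. Let $U$ be the set of $(r,\omega)$, with $r\in\mathcal R$ and unit vectors $\omega_i$, for which all the frozen $g_i$ are $\beta$-Lipschitz. On the event $\mathcal G_m\cap\{r\in\mathcal R\}$, the restricted and frozen runs have the same $P_1,\dots,P_m$, and the crossing coordinates have the subprobability density

$$
J(r)\,\mathbf 1_U(r,\omega)\prod_{i\in S}p_i\big(r_i(\omega_i-\alpha_i)\big)\big(1-\langle\omega_i,\alpha_i'\rangle\big). \tag{8}
$$

The factor $J(r)$ depends on neither $\omega$ nor $\nu$.

**PROOF** See Appendix B.

**LEMMA 3** Let $D=2d$, and let $W$ be a $C^2$ function of $X=(x_1,\dots,x_{K'},b)$, where $x_i\in\mathbb R^D$, $\|x_i\|<2$, and $b\in\mathbb R$. Suppose that $W(-X)=W(X)$ and $\|\nabla^2W\|\le D/100$. For fixed $b$, let $\mu$ be the probability measure proportional to $e^W$ on the product of unit spheres. Then $\|\mathbb E_\mu X\|\le2|b|$, and for every real matrix $A$ and $t>0$,

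$$
\mu\Big(\|A(X-\mathbb E_\mu X)\|>\frac4{\sqrt D}\big(\|A\|_F+\sqrt{2t}\,\|A\|\big)\Big)\le e^{-t}. \tag{9}
$$

**PROOF** See Appendix C.

Formula (8) is a change of variables of Kac–Rice type. Lemma 3 uses the spectral gap criterion of Helffer and Ledoux [15]. Related estimates are known for one sphere in an external field [16], for quadratic interactions [17], and for Hamiltonians with small Hessian on the discrete cube [18].

**THEOREM 1** There are absolute constants $c,C>0$ with the following property. Let $\Theta$ and $S$ be fixed, let the signal and noise follow Section II, and let the thresholds (2) satisfy $2a_N\le t_i\le T_i\le a_1/2$ for all $i\in S$. Suppose that

$$
\delta\le\frac c{\Lambda\ell},\qquad\gamma\le\frac c{\sqrt\Lambda}, \tag{10}
$$

$$
\sigma(\sqrt d+\sqrt u)+\|n_0\|\le\frac{c\,a_N}{\Lambda}. \tag{11}
$$

Then, with probability at least $1-\varepsilon-p_{\rm out}$, BIMATSR never selects a block outside $S$, and for all $k\ge N$,

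$$
S_k=S,\qquad\|s^k-s^\circ\|\le C\sqrt K\,a_N(1-\lambda/2)^{k-N}.
$$

**PROOF** See Appendix D.

**COROLLARY 1** Let $S$ be a uniformly random set of $K$ cells. Suppose that, conditionally on $S$, all assumptions of Theorem 1 other than (10) hold, with common values of $\Lambda$ and $p_{\rm out}$. Put $\bar u=\ln(4LNd/\varepsilon)$. There is an absolute constant $c'>0$ such that, if

$$
B_1\le\frac{c'}{\Lambda\ell\,\bar u},\qquad K\le\frac{c'L}{\|\Theta\|^2\Lambda^2\ell^2\,\bar u}, \tag{12}
$$

then the conclusions of Theorem 1 hold with probability at least $1-2\varepsilon-p_{\rm out}$.

**PROOF** See Appendix E.

For a tight frame and $\lambda=1$, the sparsity bound reads $Kd\le c'M/(\Lambda^2\bar u)$. It is of order $M/\bar u$ for Student blocks with fixed $\kappa$, and for Gaussian blocks when $d\ge\ln(K/\varepsilon)$. For Gaussian blocks of any length, it is at least of order $M/\bar u^3$.

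Theorem 1 also shows the benefit of many transmitter–receiver pairs. Both $\delta$ and $\|H_j\|$ are at most $\delta_{K+1}$, and $\|H_j\|_F\le\sqrt d\,\|H_j\|$. Hence, for $\lambda=1$ and bounded $\Lambda$, (10) holds on every support once $\delta_{K+1}$ is a small multiple of $\min\{1,\sqrt{d/u}\}$. This bound does not decrease with $K$. For large $d$, (10) even permits $B_1=1$: an empty cell that coincides with a target in one channel and is otherwise orthogonal to the targets contributes only $(1+\sqrt u)/\sqrt d$ to $\gamma$.

## V. LIMITS OF THE CONDITIONS

Without amplitude fluctuation, coherence of order $1/K$ is the correct scale for exact support selection. Part (a) below is a routine adaptation of the arguments in [4] and [5]. It shows that the rank and dynamic range restrictions of [1] are unnecessary even for deterministic signals.

**PROPOSITION 1** Use the thresholds (2).

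(a) If $KB_1\le1/16$, $\|n\|\le a_N/8$, and $2a_N\le\|s[i]\|\le a_1/2$ for all $i\in S$, then $S_k=S$ for $k\ge N$ and $s^k\to s^\circ$.

(b) Let $d=\lambda=1$ and $n=0$, and fix $N\ge3$ and $\varepsilon$. For large $K$, there are a matrix and a support with $B_1=4/K$ and $\delta,\gamma\to0$ that have the following property. If the nonzero entries have modulus $a_2$ and independent uniform phases, then a false block is selected with probability tending to one.

The factor $\sqrt{u/d}$ in $\gamma$ is also needed, whatever the thresholds.

**PROPOSITION 2** For every $d$ and $K\ge100$, there are a matrix and a support with $L\le K+5^{2dK}$, $\delta=0$, and $\|H_j\|_F\le10/\sqrt K$ for all $j$ that have the following property. Suppose that $n=0$ and that at least $K/4$ target amplitudes lie in some interval $[t,2t]$, $t>0$. Then no $\lambda>0$ and no threshold sequence lets BIMATSR select all true blocks without a false one.

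**PROOF** See Appendix F for both propositions.

In Proposition 2, $\gamma=O(1)$ whenever $\ln(N/\varepsilon)\le dK$. Student blocks with $\kappa=\sigma_i=1$ have $\Lambda\le4$ and $\mathbb P(\|s[i]\|^2\le x)=(x/(1+x))^d$. Their squared amplitudes lie in $[d/2,2d]$ with probability at least $e^{-1/2}-1/3>1/4$, so the amplitude hypothesis holds with probability tending to one. Thus, for bounded $\Lambda$, the condition on $\gamma$ in (10) is optimal up to its constant.

## VI. CONCLUSION

For independent isotropic targets with smooth amplitude densities, BIMATSR with suitable geometric thresholds finds a random support and the oracle estimate at nearly linear sparsity on every sufficiently incoherent tight frame. The fluctuation of the amplitudes controls the discontinuous selection rule, and it cannot be replaced by random phases. We have not optimized the constants or the dependence on $\Lambda$. Coefficients with a fixed nonzero mean, such as those simulated in [1], are outside the model.

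## APPENDIX A: PROOF OF LEMMA 1

Put $\hat e^k=e^k/a_k$. The projections $P_k$ increase with $k$, so (3) gives

$$
e^k=\prod_{j<k}(I-\lambda P_j)\,s^\circ+\lambda\sum_{j<k}(1-\lambda)^{k-1-j}P_jEe^j. \tag{13}
$$

Let $k\le N$, and let $\tau_i$ be the first index with $a_{\tau_i}\le r_i$. Since $r_i\le2a_{\tau_i}$ and $1-\lambda\le q^2$,

$$
r_i(1-\lambda)^{(k-\tau_i)_+}/a_k\le2q^{|k-\tau_i|}.
$$

Also, $\|R^{-1}s^\circ\|\le V$. After division by $a_k$, the first term of (13) therefore has norm at most $2V$, and its squared norms sum to at most $16V^2/\lambda$. The second term is bounded by the convolution of $\delta\|\hat e^j\|$ with a kernel of total mass

$$
\frac\lambda q\sum_{h\ge0}\Big(\frac{1-\lambda}q\Big)^h=2.
$$

Young's inequality and $2\delta\le1/2$ yield

$$
\max_{k\le N}\|\hat e^k\|\le4V,\qquad\sum_{k\le N}\|\hat e^k\|^2\le64V^2/\lambda. \tag{14}
$$

For $k\ge N$, we have $P_k=I$ and $\|I-\lambda G\|\le q$. This proves the first bound in (6).

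For the rest of the proof, all iteration indices are at most $N$. From $\hat e^{k+1}-\hat e^k=(\lambda/q)(\frac12I-P_kG)\hat e^k$, we get

$$
\|\hat e^{k+1}-\hat e^k\|\le4\lambda\|\hat e^k\|. \tag{15}
$$

Telescoping the squared norm of each block and using (14) gives

$$
\sum_i\max_k\|(G\hat e^k)[i]\|^2\le C\|\hat e^1\|^2+C\sum_{k<N}\|\hat e^{k+1}-\hat e^k\|\big(\|\hat e^k\|+\|\hat e^{k+1}\|\big)\le CV^2. \tag{16}
$$

We now use the dyadic decomposition of Rademacher and Menshov. Let $h_0=\lfloor\log_2(1/\lambda)\rfloor$ and $\Gamma_h=(1+2^h\mathbb Z)\cap[1,N]$ for $0\le h\le h_0$. For consecutive $k<k'$ in $\Gamma_h$,

$$
f^{k'}-f^k=(P_{k'}-P_k)G\hat e^k+P_{k'}G(\hat e^{k'}-\hat e^k).
$$

The projections $P_{k'}-P_k$ have disjoint supports, so the squared norms of the first terms sum to at most $CV^2$ by (16). By (14), (15), and the Cauchy–Schwarz inequality, those of the second terms sum to at most $C2^h\lambda V^2\le CV^2$.

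By (15), $\|\hat e^k\|\le C\|\hat e^j\|$ whenever $0\le k-j\le2^{h_0}$. Averaging over disjoint windows of length $2^{h_0}>1/(2\lambda)$ and using (14) gives $\sum_{k\in\Gamma_{h_0}}\|f^k\|^2\le CV^2$.

Every $f^k$ is a value on $\Gamma_{h_0}$ plus at most one consecutive increment from each finer grid. After applying $E$, we bound the maximum on each grid by the square root of the sum of squares. Minkowski's inequality gives

$$
\Big(\sum_i\max_k\|(Ef^k)[i]\|^2\Big)^{1/2}\le C\delta(h_0+1)V\le C\delta\ell V.
$$

Finally, $\|g^m\|/a_m\le2\|\nu\|/a_N+4\delta V$. The second bound in (6) now follows from (5). ∎

## APPENDIX B: PROOF OF LEMMA 2

The range assumption gives $\mathcal R\subset(a_N,a_1)^K$. For the frozen run, (7) reads $R^{-1}s+\alpha=\omega$, where $\alpha$ is linear in $(s,\nu)$. Since $\|\alpha_i\|\le\operatorname{Lip}(g_i)$, Lemma 1 gives

$$
\|\alpha\|\le\tfrac12\|R^{-1}s\|+C\|\nu\|/a_N
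$$

when $\delta\ell$ is small. A Neumann series proves (a).

We claim that $(r,\omega)\mapsto s$ is a bijection from $U$ onto $\mathcal G_m\cap\{r\in\mathcal R\}$. First take $s$ in the latter set. Because $\|s[i]+g_i(t)\|-t$ is strictly decreasing, for $k\le m$ the inequality (4) is equivalent to $r_i\ge a_k$. The two runs therefore have the same $P_1,\dots,P_m$ and the same functions $g_i$. Thus $(r,\omega)\in U$, and $s$ is the solution in (a).

Conversely, take $(r,\omega)\in U$ and its solution $s$. The same equivalence now holds for the frozen $g^k$. Since $g^k$ involves only $P_1,\dots,P_{k-1}$, induction on $k\le m$ shows that the restricted run makes the frozen selections. Hence $s\in\mathcal G_m$, with crossing coordinates $(r,\omega)$. This proves the claim.

Partition $\mathcal R$ into the finitely many cells on which all the indices $\tau_i$ of Appendix A are constant. On a cell, the frozen $g^k$ are fixed linear functions of $(s,\nu)$, and $g_i(r_i)$ is affine in $r_i$. Let $A_r$ be the real matrix by which the left side of (7) acts on $s$. It is invertible by (a) and depends only on $r$. Differentiating (7) gives

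$$
(A_r\,ds)[i]=(\omega_i-\alpha_i')\,dr_i+r_i\,d\omega_i.
$$

In an orthonormal frame consisting of $\omega_i$ and tangent vectors to the sphere, the right side has determinant $r_i^{D-1}(1-\langle\omega_i,\alpha_i'\rangle)$, which is positive on $U$. Since $s[i]=r_i(\omega_i-\alpha_i)$, the change of variables formula on each cell gives (8), with $J(r)=|\det A_r|^{-1}\prod_ir_i^{D-1}$. ∎

## APPENDIX C: PROOF OF LEMMA 3

We first show that the Hessian bound alone implies

$$
\operatorname{Var}_\mu f\le\frac{16}D\,\mathbb E_\mu\|\nabla f\|^2. \tag{17}
$$

Mollification preserves that bound near the product of unit balls, so we may assume that $W$ is smooth.

*One sphere.* Fix all variables except one, $x$. By Taylor expansion at $x=0$, the potential is a constant plus $\langle h,x\rangle+W_0(x)$. On the unit sphere, $|W_0|\le D/200$, $\|\nabla W_0\|\le D/100$, and the spherical Hessian of $W_0$ has norm at most $D/50$. We show that the spectral gap is at least $D/12$ for every $h$.

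For $D=2$, the weight $w(\theta)=e^{\|h\|\cos\theta}$ is nonincreasing on $[0,\pi]$. Hence

$$
\int_0^\pi(f(\theta)-f(0))^2w(\theta)\,d\theta\le\int_0^\pi\theta\,w(\theta)\int_0^\theta f'(t)^2\,dt\,d\theta\le\frac{\pi^2}2\int_0^\pi f'^2w.
$$

The same holds on $[-\pi,0]$. The oscillation of $W_0$ is at most $1/50$, so the gap is at least $2\pi^{-2}e^{-1/50}>D/12$.

For $D\ge4$, let $\mathcal L=\Delta+\langle\nabla W,\nabla\rangle$ on the sphere, and let $\mathcal Lf=-\kappa f$ with $f$ nonconstant. The Ricci curvature is $D-2$. Bochner's formula and the inequality $\|\nabla\|\nabla f\|\|\le\|\nabla^2f\|_F$ give, wherever $\nabla f\ne0$,

$$
\mathcal L\|\nabla f\|\ge\big(D-2+\langle h,x\rangle-D/50-\kappa\big)\|\nabla f\|.
$$

Put $\vartheta=1/(D-1)$ and $\psi=e^{-\vartheta\langle h,x\rangle}$, and let $h_T$ be the tangential part of $h$. Then

$$
\frac{\mathcal L\psi}\psi=\langle h,x\rangle-\vartheta(1-\vartheta)\|h_T\|^2-\vartheta\langle\nabla W_0,h_T\rangle\le\langle h,x\rangle+\frac{(D/100)^2}{4(D-2)}.
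$$

At a maximum of $\|\nabla f\|/\psi$, we have $\mathcal L\|\nabla f\|/\|\nabla f\|\le\mathcal L\psi/\psi$. Therefore

$$
\kappa\ge D-2-\frac D{50}-\frac{(D/100)^2}{4(D-2)}\ge\frac D{12}.
$$

*The product.* Let $\mathcal L_i$ be the generator in $x_i$, and now let $\mathcal L=\sum_i\mathcal L_i$. The one-sphere bound gives $\mathbb E(\mathcal L_if)^2\ge(D/12)\mathbb E\|\nabla_if\|^2$. For $i\ne j$, two integrations by parts give

$$
\mathbb E[\mathcal L_if\,\mathcal L_jf]=\mathbb E\|\nabla_i\nabla_jf\|_F^2-\mathbb E\big[\nabla_i\nabla_jW(\nabla_if,\nabla_jf)\big].
$$

The off-diagonal block part of $\nabla^2W$ has norm at most $D/50$. Summing over $i$ and $j$ gives

$$
\mathbb E(\mathcal Lf)^2\ge\Big(\frac D{12}-\frac D{50}\Big)\mathbb E\|\nabla f\|^2\ge\frac D{16}\,\mathbb E\|\nabla f\|^2.
$$

Applying this to the eigenfunctions of $\mathcal L$ proves (17).

*Concentration.* Adding a linear function to $W$ does not change its Hessian. Thus (17) bounds the second derivative of the logarithmic moment generating function, and

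$$
\mathbb E\exp\langle v,X-\mathbb EX\rangle\le\exp(8\|v\|^2/D)\quad\text{for all }v.
$$

By [19, Theorem 2.1], a vector $Y$ with $\mathbb Ee^{\langle v,Y\rangle}\le e^{\varsigma^2\|v\|^2/2}$ for all $v$ satisfies $\|AY\|\le\varsigma(\|A\|_F+\sqrt{2t}\|A\|)$ with probability at least $1-e^{-t}$. This gives (9).

*The mean.* Write $x=(x_1,\dots,x_{K'})$. At $b=0$, evenness gives $\mathbb Ex=0$. By (17),

$$
|\partial_b\mathbb E\langle v,x\rangle|=|\operatorname{Cov}(\langle v,x\rangle,\partial_bW)|\le\frac{16}D\,\|v\|\,\frac D{100}\le\|v\|.
$$

Hence $\|\mathbb Ex\|\le|b|$ and $\|\mathbb EX\|\le2|b|$. ∎

## APPENDIX D: PROOF OF THEOREM 1

Put $\beta=c_1/\sqrt\Lambda$ and $\eta=c_2a_N/\Lambda$. The absolute constants $c_1$, $c_2$, and $c$ are chosen sufficiently small, in this order. The constants $C$ do not depend on them.

*Step 1: The noise.* The matrix $\Theta_SG^{-1/2}$ is an isometry, so the Gaussian part of $\nu$ is white. We can therefore write

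$$
\nu=(\rho_i\xi_i)_{i\in S}+b\eta\hat\nu. \tag{18}
$$

Here the $\xi_i$ are independent uniform unit vectors, independent of the radii $\rho_i$ and of $s$. The vector $\hat\nu$ is a fixed unit vector, and $0\le b\le c/c_2\le1$ by (11).

Let $Q$ project onto the orthogonal complement of the range of $\Theta_S$. By Gaussian concentration, except with probability $Le^{-u}\le\varepsilon/4$,

$$
\max_{i\in S}\rho_i\le\sigma(\sqrt d+\sqrt u),\qquad\max_{j\notin S}\|\Theta[j]^HQn_g\|\le\sigma(\sqrt d+\sqrt u). \tag{19}
$$

The first inequality implies $\max_i\rho_i\le\eta$. In Steps 2–4, we condition only on radii $\rho$ with this property, and we fix a stage $m\in\{0,\dots,N\}$.

*Step 2: A smooth extension of the density.* Fix $r\in\mathcal R$, and regard $X=(\omega,\xi,b)$ as a free vector. By (18) and Lemma 2(a), the vectors of the frozen run are real-linear in $X$, with $\|\nu\|\le2\eta\|X\|$ and $V\le C\|X\|$. Put $\zeta_i=(\alpha_i,\alpha_i')$. Lemma 1 gives $\zeta=ZX$, where

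$$
\|Z\|\le C(\delta\ell+\eta/a_N)\le Cc_2/\Lambda\le\beta.
$$

For $\|\omega_i\|<2$ and $\|\zeta_i\|<2\beta$, define

$$
F_i=\varphi_i\Big(\ln r_i+\tfrac12\ln\big(1-2\langle\omega_i,\alpha_i\rangle+\|\alpha_i\|^2\big)\Big)-\varphi_i(\ln r_i)+\ln\big(1-\langle\omega_i,\alpha_i'\rangle\big).
$$

Since $\beta\le1/100$, the arguments of $\varphi_i$ lie in the range covered by (1). Fix a smooth function $\chi$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$, and set

$$
W(X)=\sum_{i\in S}\chi(\|\zeta_i\|^2/\beta^2)\,F_i(\omega_i,\zeta_i),
$$

where each term is extended by zero. This function is even. On $U$, we have $\|\zeta_i\|^2\le2\beta^2$, so (8) equals $e^W$ times a function of $r$ alone.

Each $F_i$ is a function of the three scalars $\langle\omega_i,\alpha_i\rangle$, $\langle\omega_i,\alpha_i'\rangle$, and $\|\alpha_i\|^2$. This function vanishes at the origin, and its first and second derivatives are at most $C\Lambda d$. The chain rule gives

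$$
\begin{gathered}
|F_i|+\|\nabla_\omega F_i\|\le C\Lambda d\beta,\qquad\|\nabla^2_{\omega\omega}F_i\|\le C\Lambda d\beta^2,\\
\|\nabla_\zeta F_i\|+\|\nabla^2_{\omega\zeta}F_i\|+\|\nabla^2_{\zeta\zeta}F_i\|\le C\Lambda d.
\end{gathered}
$$

The first two derivatives of the cutoff are at most $C/\beta$ and $C/\beta^2$. The $\omega\omega$, $\omega\zeta$, and $\zeta\zeta$ derivatives of the $i$th term of $W$ are thus at most $C\Lambda d$ times $\beta^2$, $1$, and $1/\beta$, respectively. The terms involve disjoint pairs $(\omega_i,\zeta_i)$, so

$$
\|\nabla^2W\|\le C\Lambda d\big(\beta^2+\|Z\|+\|Z\|^2/\beta\big)\le Cd(c_1^2+c_2)\le D/100.
$$

Hence Lemma 3 applies to the measure $\mu_r\propto e^W$ on the $2K$ unit vectors $(\omega,\xi)$, with $b$ at its value from Step 1.

*Step 3: Concentration.* We have $G^{-1/2}=I+EA$, where $A=G^{-1/2}(I+G^{1/2})^{-1}$ and $\|A\|\le1$. Therefore

$$
g^k/a_k=\nu/a_k+Ev^k,\qquad v^k:=(A\nu-e^k)/a_k.
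$$

Moreover, $\|\nu[i]\|/a_k\le2\eta/a_N\le\beta/2$. Let $\Omega_r$ be the set of $(\omega,\xi)$ for which the frozen run satisfies

$$
\|H_jf^k\|\le\beta/2,\quad\|H_jv^k\|\le\beta/2\qquad(j\in S,\ k\le N), \tag{20}
$$

$$
\|H_je^k\|/a_k\le1/2\qquad(j\notin S,\ k\ge1). \tag{21}
$$

By (5) and (20), on $\Omega_r$ the interpolations of this frozen run are $\beta$-Lipschitz at every stage. In particular, $\mathbf 1_U=1$ on $\Omega_r$.

Each vector in (20) and (21) has the form $H_jTX$. By Lemma 1, the real-linear map $T$ has norm at most $Cq^h$, where $h=(k-N)_+$. By Lemma 3, the mean of this vector has norm at most $C\|H_j\|b$. This is at most $C\delta$ for $j\in S$. It is at most $Cc/c_2$ for $j\notin S$, because then $\|H_j\|\le\|\Theta_S\|\le2$.

Apply (9) with $t=3u+\lambda h$. Except with probability $e^{-3u-\lambda h}$, the deviation from the mean is at most

$$
C\gamma\,q^h\sqrt{3+\lambda h}\le C\gamma.
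$$

By (10), these bounds imply (20) and (21) when $c$ is small. Since $e^{-\lambda(N-1)}\le a_N/a_1\le1/4$, we also have $1/\lambda\le N$. A union bound gives

$$
\mu_r(\Omega_r^c)\le L(2N+1/\lambda)e^{-3u}\le\varepsilon_1:=\frac{\varepsilon}{16N}. \tag{22}
$$

*Step 4: Transfer to the true law.* By Lemma 2 and Step 2, there is a function $w(r)\ge0$ such that, on $\mathcal G_m\cap\{r\in\mathcal R\}$, the subprobability law of $(r,\omega,\xi)$ is

$$
\mathbf 1_U\,\mu_r(d\omega,d\xi)\,w(r)\,dr.
$$

Its total mass is at most one. Since $\mathbf 1_U=1$ on $\Omega_r$, (22) gives $(1-\varepsilon_1)\int_{\mathcal R}w\le1$. Consequently, the event

$$
\mathcal B_m=\mathcal G_m\cap\{r\in\mathcal R\}\cap\{(\omega,\xi)\notin\Omega_r\}
$$

has conditional probability at most $\varepsilon_1/(1-\varepsilon_1)\le2\varepsilon_1$. The sum of these bounds over $m=0,\dots,N$ is at most $\varepsilon/4$.

*Step 5: Induction on the stage.* With probability at least $1-\varepsilon-p_{\rm out}$, (19) holds, every $\|s[i]\|$ lies in $[t_i,T_i]$, and no $\mathcal B_m$ occurs. We work on this event.

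The event $\mathcal G_0$ holds trivially. Suppose that $\mathcal G_m$ holds. By (7), $|\|s[i]\|-r_i|\le\beta r_i$, so $r\in\mathcal R$, and hence $(\omega,\xi)\in\Omega_r$. By Lemma 2, the restricted and frozen runs share $P_1,\dots,P_m$, and therefore also $e^1,\dots,e^{m+1}$. If $m<N$, then (5) and (20) show that $\mathcal G_{m+1}$ holds.

We thus reach $m=N$. Since $r_i>a_N$ for all $i$, we have $P_N=I$, and the two runs agree at all iterations. By (11), (19), and (21), for $j\notin S$ and $k\ge1$, the restricted run satisfies

$$
\|\Theta[j]^H(y-\Theta_Ss^{k-1})\|=\|H_je^k+\Theta[j]^HQn\|\le a_k/2+ca_N<a_k.
$$

By induction on $k$, the unrestricted algorithm selects no false block and coincides with the restricted run. Finally, $s^\circ-s^k=e^{k+1}$ and $V\le C\|X\|\le C\sqrt K$, so (6) gives the stated rate. ∎

## APPENDIX E: PROOF OF COROLLARY 1

We follow the decoupling and matrix Chernoff approach to random submatrices of [7] and [20]. Put $p=2K/L$, which is at most one by (12). Let $P$ and $P'$ be independent projections that retain each block independently with probability $p$. Let $H=\Theta^H\Theta-I$, with block rows $H^{(j)}$. Its diagonal blocks vanish, $\|H\|\le\|\Theta\|^2$, and $\|H^{(j)}\|\le\|\Theta\|$.

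We use the matrix Chernoff inequality [21] in the following form. Suppose that independent positive semidefinite matrices of size at most $Ld$ have norms at most $\varrho$, and that their sum has mean of norm at most $m_0$. Then the sum has norm at most $C(m_0+\varrho\bar u)$, except with probability $e^{-C_0\bar u}$. Any fixed $C_0$ can be attained by increasing $C$.

Applying this to the block columns of $H^{(j)}$, to the block columns of $H$, and, given $P'$, to the block rows of $HP'$, we obtain

$$
\begin{aligned}
\max_j\|H^{(j)}P'\|^2&\le C\big(p\|\Theta\|^2+B_1^2\bar u\big),\\
\|HP'\|^2&\le C\big(p\|\Theta\|^4+\|\Theta\|^2\bar u\big),\\
\|PHP'\|^2&\le C\big(p\|HP'\|^2+\bar u\max_j\|H^{(j)}P'\|^2\big),
\end{aligned}
$$

except with probability $(L+2)e^{-C_0\bar u}$. Because the diagonal blocks vanish, the decoupling inequality [22] gives $\mathbb P(\|PHP\|>t)\le C\,\mathbb P(C\|PHP'\|>t)$. For large $C_0$, it follows that, except with probability $\varepsilon/2$,

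$$
\|PHP\|+\sqrt{\bar u}\max_j\|H^{(j)}P\|\le C\Big(p\|\Theta\|^2+\sqrt{p\|\Theta\|^2\bar u}+B_1\bar u\Big)\le\frac{C\sqrt{c'}}{\Lambda\ell}.
$$

The left side cannot increase when blocks are removed from $P$. With probability at least $1/2$, the projection $P$ retains at least $K$ blocks, and a random $K$-subset of them is then uniformly distributed. The bound therefore holds for the projection onto $S$, except with probability $\varepsilon$. Since $\gamma\le2\sqrt{\bar u}\max_j\|H_j\|$, it implies (10) for small $c'$. Theorem 1, applied conditionally on $S$, completes the proof. ∎

## APPENDIX F: PROOFS OF PROPOSITIONS 1 AND 2

*Proposition 1(a).* Here $\delta\le1/16$ and $\|s^\circ-s\|\le a_N/4$. We show by induction that $\max_i\|e^k[i]\|\le3a_k$ in the restricted run. This holds for $k=1$. If it holds at $k$, then $\|H_je^k\|\le3a_k/16$ for every $j$. A block that remains unselected satisfies

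$$
\|e^{k+1}[i]\|=\|s^\circ[i]\|<19a_k/16\le3a_{k+1}.
$$

A selected block satisfies $\|e^{k+1}[i]\|\le3a_k(1-\lambda+\lambda/16)\le3a_{k+1}$. This completes the induction.

Every false correlation is at most $3a_k/16+a_N/8<a_k$, so the algorithm follows the restricted run. Since $\|s^\circ[i]\|\ge7a_N/4$, no true block remains unselected after iteration $N$. Convergence follows from $\|I-\lambda G\|<1$. ∎

*Proposition 1(b).* Take $L=K+1$. Consider the matrix with unit diagonal, entries $\kappa=K^{-3}$ between distinct true indices, and entries $4/K$ between the false index and each true one. It is positive definite for large $K$, and we let $\Theta$ be its square root. Then $\delta\le K^{-2}$ and $\gamma=O(\sqrt{u/K})$.

Rescale so that $a_2=1$, and put $\Sigma=\sum_is[i]$. With probability tending to one, $K^{1/4}\le|\Sigma|\le K^{3/4}$. Then nothing is selected at iteration 1, and the false index is not selected at iteration 2. A true index is selected at iteration 2 exactly when $|(1-\kappa)s[i]+\kappa\Sigma|\ge1$, that is, when

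$$
\langle s[i],\Sigma\rangle\ge\frac{2-\kappa-\kappa|\Sigma|^2}{2(1-\kappa)}=1+o(1).
$$

The selected phases are those in an arc of length $\pi-o(1)$. By the uniform law of large numbers over arcs, the selected entries have a sum of modulus $(1/\pi+o(1))K$ in probability. Their estimates differ from them by $O(K^{-2})$. The false correlation at iteration 3 therefore tends in probability to $4/\pi>a_3$. ∎

*Proposition 2.* Take a $1/2$-net of the unit sphere of $\mathbb C^d$ with at most $5^{2d}$ points. For every $x$, it contains a point $v$ with $\langle v,x\rangle\ge7\|x\|/8$. Fix a unit vector $v_0\in\mathbb C^d$. For each $K$-tuple $j=(v_1,\dots,v_K)$ of net points, define a false block by

$$
H_j=\frac{10}Kv_0[v_1^H,\dots,v_K^H],\qquad\Theta[j]=\begin{bmatrix}H_j^H\\(I-H_jH_j^H)^{1/2}\end{bmatrix},\qquad\Theta_S=\begin{bmatrix}I\\0\end{bmatrix}.
$$

Each block has orthonormal columns, $\delta=0$, and $\|H_j\|_F=10/\sqrt K$ for $j\notin S$.

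Consider the first iteration at which a target with amplitude in $[t,2t]$ is selected, and suppose that no false block was selected earlier. The threshold at this iteration is at most $2\lambda t$, and all targets in this amplitude group are still fully present in the residual. Choosing each $v_i$ to match the $i$th residual block gives a false block with

$$
\|z^k[j]\|\ge\lambda\cdot\frac{10}K\cdot\frac78\cdot\frac K4\,t>2\lambda t.
$$

This block is selected at the same iteration. ∎
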